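# Subset Separability Suffices for Smoothed Nonnegative Matrix Factorization with Quasi-Polynomially Many Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative factorization $M=AW$ of inner dimension $r$ is subset-separable if, for all $i\ne j$, some row of $A$ vanishes in column $i$ but not in column $j$. Ge and Zou showed that this is necessary for uniqueness. Their algorithm needs much more: faces holding many data points, a center point on each face, and general position elsewhere. In their generative model, the number of points they require is exponential in the dimension of the faces.

We remove these requirements in a smoothed model. The entries of $A$ are independent, and each has its own unknown law on $[0,1]$, smooth under shrinking by a relative amount $\sigma$. This includes a worst-case matrix after a suitable zero-preserving perturbation. Assume that subset separability holds with inverse-polynomial frequency and margin, that $W$ has full row rank and polynomial condition number, and that the noise is below an inverse-polynomial bound. We recover the directions of the rows of $W$ to inverse-polynomial accuracy from $\exp(\mathrm{poly}(\log r,1/\sigma))$ data points, in time polynomial in the input size. The faces may have any dimension, and none needs to contain two data points in its relative interior. For $\sigma=1/\log r$, we show that statistical query algorithms need superpolynomial resources.

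## Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_j$ for a standard basis vector, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral, $s_k(\cdot)$ is the $k$th largest singular value, and $P_U$ is the orthogonal projection onto $U$. The vector $g$ is standard Gaussian and $\chi$ is a uniform sign vector. The letters $C,c$ denote positive absolute constants.

# 1 Introduction

Nonnegative matrix factorization (NMF) writes each data point as a nonnegative combination of $r$ unknown sources. The data points are the rows of $M\in\mathbb R^{n\times m}$, the sources are the rows of $W\in\mathbb R^{r\times m}$, and $M=AW$ with $A\ge0$. Geometrically, we must find a simplicial cone from points inside it. The support of a row of $A$ determines the face on which that point lies.

## 1.1 The NMF model

NMF is NP-hard [20]. The following lines of work are closest to ours.

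- **Separability.** If every source appears among the data, NMF is solvable in polynomial time [2].
- **Subset separability.** Ge and Zou [11] require only that every source be an intersection of filled faces. They find each face from a *center*, a data point well inside the convex hull of the other points on that face. They discard false faces using a general position assumption. For uniform points on faces with $d$ vertices, their guarantee asks for more than $(4d)^d$ points.
- **Quadratic programming.** The thesis [1] replaces their face-finding step by one quadratic program. It retains the center, and observes that centers become unlikely on high-dimensional faces.
- **Other conditions.** Sufficiently scattered data give identifiability through a nonconvex criterion [10]. Alternating minimization tolerates strongly correlated coefficients, given a warm start [17]. Dictionary learning algorithms usually assume random supports [19]. Awasthi and Vijayaraghavan [3] allow most supports to be arbitrary, for sparse coefficients with random signs.

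These results leave open whether subset separability can be exploited when individual faces cannot be found. If the supports are large and varied, every data point may lie on its own face.

## 1.2 Our contributions

We answer this question in the framework of smoothed analysis [18]. As in [5], an adversary chooses a separate law for every entry.

**Definition 1.** Let $0<\sigma\le1/2$. A random variable $\xi\in[0,1]$ is *$\sigma$-smooth* if, for every Borel set $S$ and every $\theta\in[1-\sigma,1]$,
$$\Pr(\theta\xi\in S)\le3\Pr(\xi\in S)^{1/2}.$$

By Cauchy–Schwarz, it suffices that the likelihood ratio of $\theta\xi$ with respect to $\xi$ have second moment at most $9$. The constant $0$ is smooth, and so is a uniform variable on $[0,x]$.

For the main example, take any $A^0\in[0,1]^{n\times r}$ and independent standard exponential variables $X_{kj}$, and put
$$A_{kj}=A^0_{kj}(1+X_{kj})^{-4\sigma}.\tag{1.1}$$
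Shrinking by $\theta$ multiplies $1+X_{kj}$ by some $\kappa\in[1,\sqrt2]$. The second moment in question is $e^{\kappa-1}/(\kappa(2-\kappa))<2$, so these entries are $\sigma$-smooth. If $\sigma=1/\log r$ and $n$ is quasi-polynomial in $r$, then with high probability (1.1) changes every entry by a factor $1-o(1)$.

**Theorem 2.** *There are absolute constants $C,D_0$ with the following property. Let $r\ge2$, $\alpha,\delta\in(0,1)$, $\sigma\in(0,1/2]$, and*
$$D=\max\{D_0,\ r,\ 2/\alpha,\ 1/\sigma,\ 1/\delta\}.$$
*Suppose $\hat M=AW+E$, where:*

1. *The entries of $A$ are independent and $\sigma$-smooth, with unknown and possibly different laws.*
2. *(Subset separability.) For all $i\ne j$, $\ \frac1n\sum_{k}\Pr(A_{ki}=0,\ A_{kj}\ge\alpha)\ge\alpha$.*
3. *We have $\alpha\le s_r(W)\le\|W\|\le1$, and every row of $E$ has norm at most $D^{-150}$. Both $W$ and $E$ may depend on $A$.*

*If $n\ge\exp(C\sigma^{-14}\log^7D)$, a randomized algorithm given $\hat M,r,\alpha,\sigma,\delta$ runs in time $\mathrm{poly}(n,m)$. With probability at least $0.9$, it returns the normalized rows of $W$, in some order, each within distance $\delta$.*

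For inverse-polynomial $\alpha,\delta$ and $\sigma\ge1/\mathrm{polylog}(r)$, quasi-polynomially many points suffice. Condition 2 is the only restriction on the zero pattern of $A^0$. In particular, there is no sparsity bound.

The next theorem is evidence that a superpolynomial cost is unavoidable. A *statistical query* of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of a data point, within $\tau$.

**Theorem 3.** *For large $r$, there are distributions on data points whose samples meet Conditions 1–3 with high probability, with $W\ge0$, $\sigma=1/\log r$ and $\alpha=\delta=1/(4r^2)$, for which the following holds. Any statistical query algorithm achieving the conclusion of Theorem 2 uses $\exp(c\sqrt r)$ queries or a query of tolerance at most $r^{-c\log r/\log\log r}$.*

**The method.** The cone generated by the data fits the sample too closely to be useful. We replace it by cones defined by matrix inequalities of bounded size. Such a cone contains most fresh data as well. By smoothness, it therefore still contains most data points after one coefficient is slightly reduced.

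If we knew a source $w_i$, we could subtract a small multiple of it from each data point. Points with a large $i$th coefficient would stay in the cone. A semidefinite program (SDP) can make most points whose $i$th coefficient is zero leave it. We show that a suitable Gaussian vector can stand in for $w_i$ with quasi-polynomially small probability. Repeating the test at decreasing scales isolates the facet opposite $w_i$.

Several ingredients have precedents. The SDP combines localizing matrices [16] with the one-sided polynomial method of reliable learning [14, 15]; see [7] for reliable learning under Gaussian marginals. Its termination proof is in the spirit of outlier removal [8]. The Gaussian is chosen as in the $\ell$-position of convex geometry [9]. Waiting for a lucky Gaussian is a familiar rounding device [4]. The lower bound follows the moment-matching method of [6].

**Structure of the paper.** Chapter 2 collects preliminaries. Chapter 3 introduces the cones and the SDP. Chapter 4 proves Theorem 2, and Chapter 5 proves Theorem 3.

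# 2 Preliminaries and Background

## 2.1 Standard facts

A *spectrahedron of size $N$* is a set $\{x\in\mathbb R^r:F_0+\sum_jx_jF_j\succeq0\}$, where the $F_j$ are symmetric $N\times N$ matrices. Sizes add under intersection.

**Uniform convergence.** Membership in a spectrahedron is decided by the signs of the $N$ coefficients of a characteristic polynomial. By [12], the class has VC dimension $V=O(rN^2\log 2N)$. For $n$ independent points, the expected supremum over the class of the difference between empirical frequency and average probability is $O(\sqrt{V/n})$. The usual symmetrization proof does not require identical laws.

**Contraction.** For any seminorm $|\cdot|$ on $\mathbb R^r$, square matrix $S$ and vector $v$,
$$\mathbb E|Sg|\le\|S\|\,\mathbb E|g|,\qquad \mathbb E|v\circ g|\le\|v\|_\infty\sqrt{2\log 2r}\;\mathbb E|\chi|.\tag{2.1}$$

**Signs.** For a unit vector $y$, the Paley–Zygmund inequality gives $\Pr(y\cdot\chi\ge1/2)\ge3/32$.

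We count arithmetic operations, and solve convex programs to the stated accuracy by the ellipsoid method [13].

## 2.2 Smooth random variables

**Lemma 4.** *Let $\xi$ be $\sigma$-smooth.*

1. *For every real $x$, $\ \mathbb E|\xi-x|\ge\sigma\,\mathbb E\xi/72$.*
2. *For every interval $I$ of length $L>0$, $\ \mathbb E[\xi^2 1_{\xi\in I}]\le5\sqrt{L/\sigma}$.*

*Proof.* In part 1 we may take $x$ to be a median. Definition 1, with $S=[0,(1-\sigma)x]$ and $\theta=1-\sigma$, gives $\Pr(\xi\in S)\ge1/36$. Hence
$$\mathbb E|\xi-x|\ge\max\{\sigma x/36,\ \mathbb E\xi-x\}\ge\sigma\,\mathbb E\xi/72.$$

In part 2 we may assume $I\subset[0,1]$, with right endpoint $x>0$. There are at least $\sigma x/(2L)$ disjoint dilates $\theta I$ with $\theta\in[1-\sigma,1]$. One has probability at most $2L/(\sigma x)$. Thus $\Pr(\xi\in I)\le3\sqrt{2L/(\sigma x)}$. Multiply by $x^2$. ∎

# 3 SDP formulation

We use the following parameters. The absolute constant $C_1$ is sufficiently large, and $D_0$ is chosen after it.

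| Constant | $\rho$ | $\ell$ | $\gamma$ | $R$ | $\beta$ | $\epsilon$ |
|---|---|---|---|---|---|---|
| Value | $1000\sqrt{\log D}/\sigma$ | $\lceil C_1\sigma^{-14}\log^6D\rceil$ | $D^{-600\ell}$ | $D^{300\ell}$ | $D^{-140}$ | $D^{-150}$ |

The hypothesis on $n$ gives $n\ge D^{C\ell}$, with $C$ as large as needed.

## 3.1 Assumptions on the data points

Let $a_k$ be row $k$ of $A$, and let $Z_i=\{k:A_{ki}=0\}$. Let $\mu$ be the average of the laws of the rows, and let $\bar a$ be its mean. Condition 2 gives $\bar a_j\ge D^{-2}$.

**Lemma 5.** *With probability at least $0.97$, the following hold.*

1. *For every spectrahedron $S$ of size at most $2D^{7\ell}$, the fraction of rows in $S$ is within $\gamma$ of $\mu(S)$.*
2. *Every column mean of $A$ is within $\gamma$ of the corresponding $\bar a_j$.*
3. *If $v$ is a unit vector, $|v_j|=\|v\|_\infty$ and $i\ne j$, then $\frac1n\sum_{k\in Z_i}(v\cdot a_k)^2\ge D^{-8}$.*

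*Proof.* Parts 1 and 2 follow from uniform convergence and Hoeffding's inequality. For part 3, condition on all entries of a row except the $j$th. Lemma 4 and Jensen's inequality bound the expectation below by
$$\frac{\sigma^2}{72^2r}\Big(\frac1n\sum_k\Pr(A_{ki}=0)\,\mathbb EA_{kj}\Big)^2\ge2D^{-8}.$$
Now apply Hoeffding's inequality to each entry of the matrices $\frac1n\sum_{k\in Z_i}a_ka_k^T$. ∎

Fix such an $A$. Through the end of Chapter 4, all success probabilities refer to the algorithm's choices.

**Reduction to $m=r$.** Let $V$ contain the top $r$ right singular vectors of $\hat M$. Then $\|AW(I-VV^T)\|\le2\epsilon\sqrt n$. Lemma 5 gives $s_r(A)\ge D^{-4}\sqrt n$, so
$$\|W-WVV^T\|\le2D^4\epsilon.\tag{3.1}$$
Replace $\hat M,W$ by $\hat MV,WV$. Now $W$ is square, with singular values in $[1/D,1]$.

Write the data points as $\hat x_k=x_k+\epsilon_k$, where $x_k=W^Ta_k$ and $\|\epsilon_k\|\le\epsilon$. Let $w_j$ be the rows of $W$, and let $f_j$ be the dual basis. Thus $f_j\cdot x_k=A_{kj}$ and $1\le\|f_j\|\le D$. We seek the facet normals $y_j=f_j/\|f_j\|$.

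Let $x_0$ be the mean of the $\hat x_k$, and write $x_0=W^Tb$. Then $|b_j-\bar a_j|\le D^{-148}$, so $D^{-2}/2\le b_j\le2\bar a_j$. Put
$$\Delta=W^T\mathrm{diag}(b),\qquad p_k=\hat x_k+\beta x_0,\qquad \mathcal P=\{p_k\pm\epsilon\sqrt r\,e_j:k\in[n],\ j\in[r]\}.$$
The shift by $\beta x_0$ ensures that $f_i\cdot p\ge D^{-143}$ for all $i$ and all $p\in\mathcal P$.

**Definition 6.** A *hull* is a cone $K=\{x:\sum_jx_jF_j\succeq0\}$ of size at most $D^{7\ell}$ that contains $\mathcal P$. Its seminorm is
$$\|u\|_K=\inf\{t>0:tx_0\pm u\in K\}.$$

A hull contains the ball of radius $\epsilon$ about each $p_k$. Hence the spectrahedron $S_K=\{a:W^Ta+\beta x_0\in K\}$ contains every $a_k$, and Lemma 5 gives
$$\mu(S_K)\ge1-\gamma.\tag{3.2}$$

## 3.2 Lemmas on hulls

Both lemmas hold for all hulls simultaneously.

**Lemma 7.** *For every hull $K$ and every $i$, all but $4\sqrt\gamma\,n$ indices $k$ satisfy*
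$$x_k+\beta x_0-tw_i\in K\qquad\text{for all }0\le t\le\sigma A_{ki}.$$

*Proof.* Let $a'$ be $a$ with coordinate $i$ multiplied by $1-\sigma$. Apply Definition 1 conditionally on the row index and the other coordinates. Jensen's inequality and (3.2) give $\mu\{a:a'\notin S_K\}\le3\sqrt\gamma$.

The set $\{a:a'\in S_K\}$ is a spectrahedron. Lemma 5 therefore gives the claim for $t=\sigma A_{ki}$. It holds for $t=0$, and the rest follows by convexity. ∎

**Lemma 8.** *For every hull $K$ and every $z$, we have $\|\Delta z\|_K\le\rho\|z\|$ and $\mathbb E\|\Delta g\|_K\le\rho$.*

*Proof.* Generate $a\sim\mu$ by choosing a row index and applying its quantile functions to independent uniform variables $U_j\in[0,1]$. Put $\chi_j=\mathrm{sign}(U_j-1/2)$. Then
$$\mathbb E[a\mid\chi]=\bar a+\chi\circ d,$$
where $d_j$ is the average over $k$ of the mean absolute deviation of $A_{kj}$ from its median. Lemma 4 gives $d_j\ge\sigma b_j/144\ge D^{-4}$.

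By (3.2), all but a $\sqrt\gamma$ fraction of sign vectors satisfy $\Pr(a\notin S_K\mid\chi)\le\sqrt\gamma$. For these, $\bar a+\chi\circ d$ is within $\sqrt{\gamma r}$ of the point $\mathbb E[a\mid\chi,\ a\in S_K]$, which lies in $S_K$. Since $\|\bar a+\beta b-b\|\le D^{-139}$, each such $\chi$ is within $1/100$ of the closed convex set
$$\Omega=\{z:x_0+W^T(z\circ d)\in K\}.$$
By the sign inequality of Section 2.1, the support function of $\Omega$ exceeds $1/3$ in every unit direction. Hence $\Omega$ contains the ball of radius $1/3$.

The seminorm $|z|=\|W^T(z\circ d)\|_K$ has unit ball $\Omega\cap-\Omega$, so $|z|\le3\|z\|$. Moreover, $|\chi|\le2$ except with probability $2\sqrt\gamma$. Thus $\mathbb E|\chi|\le3$.

Finally, $\|\Delta z\|_K=|v\circ z|$, where $v_j=b_j/d_j\le144/\sigma$. Both claims follow, the second by (2.1). ∎

## 3.3 The semidefinite program

Given a distribution $Q$, we want a hull that excludes most points of $Q$ lying well outside the true cone. Let $\phi(q)=(1,q)^{\otimes\ell}$. For a linear pencil $F(x)=\sum_jx_jF_j$ of size $(r+1)^\ell$, define the *score* of $q$ by
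$$\psi_F(q)=\phi(q)^TF(q)\phi(q).$$

> **Algorithm 1. Cutting a distribution $Q$**
>
> 1. Draw $q_1,\dots,q_n$ independently from $Q$, and set $\Gamma=[n]$.
> 2. Find a feasible pencil within $1/2$ of the optimum of
> $$\min\ \frac1n\sum_{s\in\Gamma}\psi_F(q_s)\quad\text{subject to}\quad F(p)\succeq0\ \ (p\in\mathcal P),\quad |F|_\infty\le R,\tag{3.3}$$
> where $|F|_\infty$ is the largest absolute entry of the $F_j$.
> 3. If its value exceeds $-1/2$, stop. Otherwise record $F$, delete the points of negative score from $\Gamma$, and return to Step 2. Stop in any case after $D^{4\ell}$ rounds.
> 4. Return $K=\{x:F(x)\succeq0\text{ for all recorded }F\}$.

The feasible region contains a ball of radius $D^{-C\ell}$ about the pencil $(f_1\cdot x)I$. Thus Step 2 takes polynomial time. The output is always a hull of size at most $D^{6\ell}$.

**Lemma 9.** *Suppose $f\cdot p\ge0$ on $\mathcal P$, $\|f\|\le D^{131}$, and*
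$$\mathbb E_Q(f\cdot q)_+^{2\ell+1}\le1,\qquad\mathbb E_Q(1+\|q\|)^{2\ell+1}\le R.$$
*For $0<\kappa\le1$, with probability at least $0.9$ the output satisfies*
$$Q\{q\in K:f\cdot q\le-\kappa\}\le102\,\kappa^{-1}e^{-\kappa\ell}+\gamma.$$

*Proof.* With probability at least $0.9$, both empirical moments are at most $100$ times their stated bounds, and uniform convergence holds within $\gamma$ for spectrahedra of size $2D^{7\ell}$. Assume these events.

We first show that the limit on rounds is not reached. The pencils form a space of dimension $\Lambda\le D^{3\ell}$, with norm
$$\|F\|_\Gamma=\frac1n\sum_{s\in\Gamma}|\psi_F(q_s)|+\frac{|F|_\infty}{2R}.$$
Let $\Phi$ be the minimum of $\sum_{j=1}^\Lambda\|G_j\|_\Gamma$ over bases of determinant $\pm1$. It is attained by compactness. At a minimizing basis all summands equal $\Phi/\Lambda$, since otherwise rescaling would improve it.

Write the recorded pencil as $F=\sum_jc_jG_j$. If $c_j\ne0$, replacing $G_j$ by $F/c_j$ preserves the determinant. Minimality gives $|c_j|\le\Lambda\|F\|_\Gamma/\Phi$.

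Let $\|\cdot\|_{\rm del}$ be the contribution of the deleted points to the norm. The value of $F$ is at most $-1/2$, so
$$\tfrac12\|F\|_\Gamma\le\|F\|_{\rm del}\le\frac{\Lambda\|F\|_\Gamma}{\Phi}\sum_j\|G_j\|_{\rm del}.$$
Each round therefore multiplies $\Phi$ by at most $1-1/(2\Lambda)$. Initially $\Phi\le\Lambda(1+200R)$. Hadamard's inequality gives $\Phi\ge1/(2R\sqrt\Lambda)$ throughout. Hence there are fewer than $D^{4\ell}$ rounds.

At termination, every feasible pencil has value at least $-1$. Consider
$$F(x)=(f\cdot x)\,zz^T,\qquad z=(1,-f)^{\otimes\ell}.$$
It is feasible, and its score is $v(1-v)^{2\ell}$, where $v=f\cdot q$. The positive part of this score is at most $1+v_+^{2\ell+1}$, whose empirical mean is at most $101$. If $v\le-\kappa$, the score is at most $-\kappa e^{\kappa\ell}$.

So at most $102\kappa^{-1}e^{-\kappa\ell}n$ such points remain in $\Gamma$. No point of $K$ is ever deleted. Uniform convergence finishes the proof. ∎

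# 4 Subspace recovery

## 4.1 Problem statement

Suppose we have found some of the normals $y_j$, each within $D^{-23}$. Let $J\ne\emptyset$ index the others, and put $d=|J|$. Our task is to find one more normal.

Let $U$ be the orthogonal complement of the vectors found. The matrix with rows $y_j$ has least singular value at least $1/D$. Hence $\dim U=d$, and each $w_j$ with $j\in J$ is within $D^{-21}$ of $U$. Writing $\Delta_J$ for the corresponding columns of $\Delta$, we get
$$\|(I-P_U)\Delta_J\|\le D^{-20}.\tag{4.1}$$

For a hull $K$, put $N_K(u)=\|u\|_K+\|u\|/D$. Lemma 8 gives
$$\|u\|/D\le N_K(u)\le D^6\|u\|.\tag{4.2}$$

Call a linear map $T:\mathbb R^d\to U$ *feasible for $K$* if $\mathbb EN_K(Tg)\le1$. The feasible maps form a convex set that is invariant under orthogonal maps on the right. A *probe map* is a feasible map whose absolute determinant is at least $0.99$ times the maximum.

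By polar decomposition, finding a probe map is a concave maximization over positive definite matrices. The expectations can be estimated by sampling to relative error $1/\mathrm{poly}(n)$. We take enough samples that all such estimates succeed with total probability at least $0.99$.

The next lemma says that some missing source is, up to a small error, a moderate deviation of the Gaussian vector $Tg$.

**Lemma 10.** *For every probe map $T$ there are $i\in J$, $z\in\mathbb R^d$ and $u\in\mathbb R^r$ with*
$$Tz=2000\,b_iw_i-u,\qquad\|z\|\le C\rho^3,\qquad|f_i\cdot u|\le b_i,$$
*and $\|u\|_{K'}\le1$ for every hull $K'$.*

*Proof.* By Lemma 8, (4.1) and (4.2), the map $T_0=P_U\Delta_J/(3\rho)$ is feasible. Let $s_1,\dots,s_d$ be the singular values of $S=T^{-1}T_0$. Choose an orthogonal $O$ with $SO\succeq0$. For $\lambda\in[0,1]$, the map $(1-\lambda)T+\lambda T_0O$ is feasible, so
$$\prod_{j=1}^d(1-\lambda+\lambda s_j)\le1/0.99.\tag{4.3}$$

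Choose $\lambda$ so that $\sqrt{3\lambda}=1/(4000\rho)$. If $k$ singular values exceed $1/\lambda$, then $(1-\lambda)^d2^k\le1/0.99$. Since $k$ is an integer, this implies $k\le3\lambda d$.

Let $\Pi$ project onto the corresponding right singular vectors. Its trace is $k$, so some $i\in J$ has $\|\Pi e_i\|\le1/(4000\rho)$. Set $z=6000\rho\,S(I-\Pi)e_i$. Then $\|z\|\le6000\rho/\lambda\le C\rho^3$, and the required identity holds with
$$u=2000\,\Delta_J\Pi e_i+2000\,(I-P_U)\Delta_J(I-\Pi)e_i.$$
By Lemma 8, the first term has $K'$-seminorm at most $1/2$. Its inner product with $f_i$ is at most $b_i/2$ in absolute value. The second term obeys both bounds by (4.1) and (4.2). ∎

A probe map for one hull may be too large for another. This cannot happen often.

**Lemma 11.** *Let $T$ be a probe map for $K$, and suppose $\mathbb E\|Tg\|_{K'}>3$. If $T'$ is a probe map for $K\cap K'$, then $|\det T'|\le0.8\,|\det T|$. Consequently, for fixed $U$, there are at most $Cr\log D$ successive replacements of this kind.*

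*Proof.* By (2.1), $S=T^{-1}T'$ has a singular value below $1/3$. Since $T'$ is feasible for $K$, inequality (4.3) holds for $S$ with $\lambda=1/2$. We always have $s\le((1+s)/2)^2$, and for $s\le1/3$ this holds with an extra factor $3/4$. Hence $|\det S|\le(3/4)/0.99^2<0.8$.

By (4.2), the absolute determinant of a probe map lies between $0.99D^{-7d}$ and $(2D)^d$. ∎

## 4.2 Isolating a facet

> **Algorithm 2. One step of a descent**
>
> Input: a probe map $T$ and a nonempty set $B\subset[n]$.
>
> 1. Choose $\tau$ uniformly among the powers of two in $[D^{-132},D^2]$. Define
> $$q_k(g)=p_k+\tau(500x_0-Tg).$$
> 2. Apply Algorithm 1 to the law $Q$ of $q_k(g)$, with $k$ uniform in $B$. Call the output $K'$.
> 3. Estimate $\mathbb E\|Tg\|_{K'}$. If the estimate exceeds $3.5$, report a *conflict* and return $K'$.
> 4. Otherwise, draw a fresh $g$ and return $B'=\{k\in B:q_k(g)\notin K'\}$.

Say that $B$ is *$h$-low for $i$* if at most $4\sqrt\gamma\,n$ of its indices have $A_{ki}>h$.

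**Theorem 12.** *Let $i$ be given by Lemma 10. Suppose $B$ is $h$-low for $i$, with $D^{-130}\le h\le1$, and $|Z_i\setminus B|\le D^{-10}n$. With probability at least $\exp(-C\rho^6)$, Algorithm 2 either reports a conflict or returns a set $B'$ that is $(h/2)$-low for $i$ and satisfies*
$$|Z_i\setminus B'|\le|Z_i\setminus B|+D^{-11}n.$$

*Proof.* Condition 2 and Lemma 5 give $|B|\ge n/(3D)$. With probability at least $c/\log D$, the chosen $\tau$ satisfies
$$t:=2000\,\tau b_i\in(\sigma h/4,\ \sigma h/2].$$
Assume this. Let $s$ be the standard deviation of $\tau f_i\cdot Tg$, and put $H=\max\{h,s\}$. Then
$$f_i\cdot q_k(g)=A_{ki}+t/4-\tau f_i\cdot Tg+\omega_k,\qquad|\omega_k|\le3\beta\le t/8.\tag{4.4}$$

*The hull $K'$.* Since $12D\sqrt\gamma\,h^{-(2\ell+1)}\le1$, the $L^{2\ell+1}$ norm of $A_{ki}/h$ over $k\in B$ is at most $2$. By (4.4), the $L^{2\ell+1}(Q)$ norm of $f_i\cdot q$ is at most
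$$(3+\sqrt{2\ell+1})H\le4\sqrt\ell\,H.$$
Since $\|T\|\le2D$, the same norm of $1+\|q\|$ is at most $D^{13}$.

Apply Lemma 9 with $f=f_i/(4\sqrt\ell H)$ and $\kappa=\sigma/(32\sqrt\ell)$. With probability at least $0.9$,
$$Q\{q\in K':f_i\cdot q\le-\sigma H/8\}\le\zeta:=102\,\kappa^{-1}e^{-\sigma\sqrt\ell/32}+\gamma.\tag{4.5}$$
Fix such a $K'$. We may suppose there is no conflict, so $\mathbb E\|Tg\|_{K'}\le4$.

*Lucky probes.* Take $z,u$ from Lemma 10. Call $g=z+g'$ *lucky* if
$$\tau f_i\cdot Tg'\ge s,\qquad\|Tg'\|_{K'}\le400,\qquad z\cdot g'\le3\|z\|.$$
For a standard Gaussian $g'$, these events have probabilities at least $0.15$, $0.99$ and $0.99$. Shifting the Gaussian density shows that a standard Gaussian $g$ is lucky with probability
$$\pi\ge0.1\exp(-3\|z\|-\|z\|^2/2)\ge\exp(-C\rho^6).$$
This $C$ does not depend on $C_1$. Since $\sigma\sqrt\ell\ge c\sqrt{C_1}\rho^6$, we can choose $C_1$ so that $\zeta\le\pi D^{-11}/2$.

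*Points on the facet are kept.* Let $g$ be lucky and $k\in Z_i$. By (4.4) and Lemma 10,
$$f_i\cdot q_k(g)\le t/4+t/8-t+\tau b_i-s\le-t/2-s\le-\sigma H/8.$$
By (4.5) and Markov's inequality, the probability that $g$ is lucky and more than $D^{-11}n$ indices of $Z_i$ are discarded is at most $\pi/2$.

*High points are discarded.* Let $g$ be lucky and $A_{ki}>h/2$, so that $t\le\sigma A_{ki}$. We have
$$q_k(g)=(x_k+\beta x_0-tw_i)+\tau\big(500x_0+u-Tg'+\epsilon_k/\tau\big).$$
By Lemma 7, the first term lies in $K'$ for all but $4\sqrt\gamma\,n$ indices. The second lies in $K'$ because
$$\|u-Tg'+\epsilon_k/\tau\|_{K'}\le1+400+1<500.$$
Since $K'$ is a convex cone, their sum lies in $K'$. Thus $B'$ is $(h/2)$-low.

The overall probability is at least $c\pi/\log D$. ∎

A *descent* starts from $B=[n]$, which is $1$-low. It applies Algorithm 2 for $\lfloor130\log_2D\rfloor+1$ steps, stopping early at a conflict or an empty set. By Theorem 12, with probability at least
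$$p_*=\exp(-C\rho^6\log D),$$
it either reports a conflict or ends with a set $B$ such that, for some $i\in J$,
$$B\text{ is }D^{-130}\text{-low for }i,\qquad|Z_i\setminus B|\le D^{-10}n.\tag{4.6}$$

## 4.3 Post processing

Put $\Sigma(B)=\frac1n\sum_{k\in B}\hat x_k\hat x_k^T$. The *candidate* of $B$ is a unit eigenvector for the least eigenvalue of $\Sigma(B)$.

We also need to recognize correct candidates. For a unit vector $y$, let
$$B_y=\{k:|y\cdot\hat x_k|\le D^{-120}\}.$$
We *accept* $y$ if the second smallest eigenvalue of $\Sigma(B_y)$ is at least $D^{-11}$.

**Lemma 13.** *If $B$ satisfies (4.6), its candidate is within $D^{-124}$ of $\pm y_i$ and is accepted. Conversely, every accepted vector is within $D^{-23}$ of some $\pm y_j$.*

*Proof.* We use an elementary fact. Suppose $\Sigma\succeq0$ has second smallest eigenvalue at least $D^{-11}$. Then every unit vector $y$ is, up to sign, within
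$$\sqrt{2D^{11}\,y^T\Sigma y}\tag{4.7}$$
of its least eigenvector.

Let $B$ miss at most $D^{-10}n$ indices of $Z_i$. By Lemma 5, every unit $v\perp e_i$ satisfies
$$\frac1n\sum_{k\in B}(v\cdot a_k)^2\ge D^{-8}-D^{-9}.$$
After multiplying by $W$ and adding the noise, the second smallest eigenvalue of $\Sigma(B)$ is at least $D^{-11}$.

Under (4.6), we also have $y_i^T\Sigma(B)y_i\le5D^{-260}$. By (4.7), the candidate $y$ is within $D^{-124}$ of $\pm y_i$. Hence $Z_i\subset B_y$, and the preceding paragraph shows that $y$ is accepted.

Conversely, let $y$ be accepted and put $v=Wy$. Some $j$ has $|v_j|\ge D^{-3/2}$. Every $k\in B_y$ satisfies $|v\cdot a_k|\le2D^{-120}$. Given the other coordinates, this inequality confines coordinate $j$ to an interval of length at most $D^{-118}$. Lemma 4 gives
$$\mathbb E_\mu\big[(a\cdot e_j)^2\,1\{|v\cdot a|\le2D^{-120}\}\big]\le5D^{-58.5}.$$
Apply Lemma 5 to the polyhedra $\{|v\cdot a|\le2D^{-120},\ a\cdot e_j\ge\sqrt x\}$ and integrate over $x\in[0,1]$. The empirical mean exceeds this bound by at most $\gamma$.

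Therefore $y_j^T\Sigma(B_y)y_j\le D^{-58}$. Also $y^T\Sigma(B_y)y\le D^{-240}$. Applying (4.7) to both vectors proves the claim. ∎

## 4.4 Summary

> **Algorithm 3. Recovering $W$**
>
> 1. Reduce to $m=r$. Start with an empty list of normals.
> 2. Let $U$ be the orthogonal complement of the list, and set $K=\mathbb R^r$.
> 3. Compute a probe map for $K$, and run descents with it until one of the following occurs.
>    - A descent reports a conflict $K'$. Replace $K$ by $K\cap K'$ and repeat Step 3.
>    - A descent gives an accepted candidate $y$ at distance more than $D^{-2}$ from every listed vector and its negative. Choose its sign so that $y\cdot x_0>0$, and add it to the list. If the list has fewer than $r$ vectors, go to Step 2.
> 4. Let $\hat Y$ have the listed vectors as rows. Return the normalized columns of $V\hat Y^{-1}$.
>
> Declare failure if more than $n$ descents are needed.

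*Proof of Theorem 2.* Distinct normals satisfy $\|y_i\pm y_j\|\ge1/D$, and $y_j\cdot x_0\ge D^{-3}/2$. By Lemma 13, the list always consists of correctly signed approximations to distinct normals, each within $D^{-23}$. Thus the hypotheses of Section 4.1 always hold.

By Lemma 11, at most $Cr\log D$ conflicts occur between consecutive additions to the list. In particular, $K$ has size at most $D^{7\ell}$ and remains a hull.

By (4.6) and Lemma 13, each descent produces a conflict or a new normal with conditional probability at least $p_*$. The expected number of descents is at most $Cr^2(\log D)/p_*\le n/100$. Each takes polynomial time.

Let $Y$ have the true normals as rows, in the order found. The columns of $Y^{-1}$ are the vectors $\|f_j\|w_j$, which have norm at least $1$. Since $\|Y^{-1}\|\le D$,
$$\|\hat Y^{-1}-Y^{-1}\|\le2D^2\sqrt r\,D^{-23}\le D^{-20}.$$
Together with (3.1), this gives error at most $1/D\le\delta$.

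The failure probability is at most $0.03$ for Lemma 5, $0.01$ for the estimates, and $0.01$ for the limit on descents. ∎

# 5 Lower Bound and Conclusions

## 5.1 Proof of Theorem 3

Let $L=\log r$ and $k=\lfloor\log r/(2\log 2L)\rfloor$. With $P_l$ the Legendre polynomials, define
$$p(x)=-\frac1r\sum_{l=0}^k\big(l+\tfrac12\big)P_l(-L)P_l(x),\qquad x\in[-1,1].$$
Since $|P_l(-L)|\le(2L)^l$, we have $|p|\le0.01$ for large $r$. Thus
$$\nu=N(0,1)+p(x)1_{[-1,1]}(x)\,dx+r^{-1}\delta_{-L}$$
is nonnegative, where $\delta_{-L}$ is a point mass. By orthogonality, it has mass one and matches the first $k$ Gaussian moments.

**The instance.** To generate a row, choose $i\in[r]$ uniformly. Draw independent coordinates $z_i\sim\nu$ and $z_j\sim N(0,1)$ for $j\ne i$, each conditioned on $[-L,L]$. Put $a=(z+L\mathbf 1)/(2L)$.

Given the chosen indices, all entries are independent. The continuous part of each shifted coordinate has density between $0.95$ and $1.06$ times that of $N(L,1)$ on $[0,2L]$. For $1-1/L\le\theta\le1$, the likelihood ratio of $N(\theta L,\theta^2)$ to $N(L,1)$ has second moment
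$$\frac{\exp\big((1-\theta)^2L^2/(2-\theta^2)\big)}{\theta\sqrt{2-\theta^2}}\le3.$$
Scaling fixes the atom at zero, so all entries are $(1/L)$-smooth. Condition 2 holds with $\alpha=1/(4r^2)$ once each index is chosen for at least $n/(2r)$ rows.

Let $O$ be a uniformly random orthogonal matrix fixing $\mathbf 1$, with rows $o_i$. Put
$$W=(O+\mathbf 1\mathbf 1^T)/(r+1).$$
This matrix is nonnegative, with singular values in $[1/(r+1),1]$. A data point is a known invertible affine image of $O^Tz$.

Add noise by replacing $O^Tz$ with $\lambda O^Tz+\sqrt{1-\lambda^2}\,g$, where $1-\lambda^2=e^{-L^2}$. In a sample of quasi-polynomial size, this noise meets Condition 3 with high probability.

**Correlations.** First ignore the conditioning on $[-L,L]$. The law is then $\frac1r\sum_iQ_{o_i}$, where $Q_o$ has density
$$1+\sum_{l>k}\lambda^l\hat\nu_l\,h_l(o\cdot x)$$
relative to the standard Gaussian. Here $h_l$ are the orthonormal Hermite polynomials and $\hat\nu_l=\int h_l\,d\nu$.

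The signed measure $\nu-N(0,1)$ has total variation mass at most one and is supported in $[-L,L]$. On this interval, $|h_l|\le(L+\sqrt l)^l/\sqrt{l!}\le(2L)^l$. Cramér's inequality also gives $|h_l|\le2e^{L^2/4}$ there.

The centered densities of $Q_o$ and $Q_{o'}$ have inner product $\sum_{l>k}\lambda^{2l}\hat\nu_l^2(o\cdot o')^l$. This is at most $e^{2L^2}$ if $o=o'$, and at most $r^{-k/5}$ in absolute value if $|o\cdot o'|\le r^{-1/4}$.

**Queries.** Fix a query and put $\tau=2r^{-k/10}$. Call $o$ *revealing* if the means of the query under $Q_o$ and the Gaussian differ by more than $\tau$. Suppose $N$ revealing vectors have pairwise inner products at most $r^{-1/4}$ in absolute value. Cauchy–Schwarz gives
$$N^2\tau^2\le Ne^{2L^2}+N^2r^{-k/5},$$
so $N\le e^{3L^2}$.

Take a maximal such family. Every revealing vector has inner product exceeding $r^{-1/4}$ in absolute value with one of its members. The vector $o_i-\mathbf 1/r$ is uniform on a sphere in $\mathbf 1^\perp$. By concentration on the sphere, some $o_i$ is revealing with probability at most $\exp(-c\sqrt r)$.

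Restoring the conditioning changes a query mean by at most $Cre^{-L^2/2}\le\tau$.

Now answer every query of tolerance at least $2\tau$ by its Gaussian mean. For a smaller constant $c$, these answers are valid for $\exp(c\sqrt r)$ queries with probability $1-o(1)$. The resulting output is independent of $O$. But a $\delta$-approximation to a normalized row of $W$ determines some $o_i$ within $1/r$. An independent output achieves this with probability $o(1)$. ∎

## 5.2 Conclusions

In the smoothed model, quantitative subset separability suffices to recover a well-conditioned $W$ under small noise. Center points, heavily populated faces and a separate general position assumption are unnecessary. For $\sigma=1/\log r$ the cost is quasi-polynomial, and statistical query algorithms cannot make it polynomial.

The exponents have not been optimized, and the algorithm is not practical. The proof uses independence of the entries, so the rows of $A$ are not normalized to sum to one. Definition 1 also excludes laws whose positive values have a hard lower edge, such as the uniform law on $[1-\sigma,1]$. We do not know whether these restrictions can be removed, or whether quasi-polynomial time is possible for inverse-polynomial $\sigma$.
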